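\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A Short Proof of Moment Convergence\\ for Infinite-Dimensional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtrated reinforcement learning (FRL), introduced by Zhang and Li, learns a common policy for a continuum of agents by solving finite-dimensional problems of increasing order. Its main guarantee is that the value functions of these problems converge to that of the continuum, and that the array of costs produced by the algorithm, called its spectral sequence, converges as well. We give a short, self-contained proof. Comparing two truncation orders in a single identity shows that the limiting trajectory error is at most half of itself, uniformly over all policies. Both convergence theorems follow. The argument needs no optimal policy, no Arzel\`a--Ascoli theorem and no viscosity solutions, and it also covers quadratic costs. The printed statements require some qualifications, each of which we justify by a counterexample. In particular, convergence is uniform on compact sets but not on balls, and the policy search cannot be an arbitrary convergent one.
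\end{abstract}

\section{Introduction}

A large population of agents that share one control input, such as the spins in a magnetic resonance sample, can be modeled by a differential equation depending on a parameter. Its state is a function of that parameter. \citet{ZL25} expand this function in an orthonormal basis, keep the coefficients (moments) up to order $N$, learn a policy for the resulting finite system, and then raise $N$. They justify the method by their theorem on \emph{moment convergence of value functions} and by its algorithmic consequence, the theorem on \emph{spectral sequence convergence of FRL}.

The difficulty in these theorems is uniformity. For one fixed policy, convergence of the truncated trajectories is a routine application of Gronwall's inequality. A value function is an infimum over all measurable policies, however, and the good policies change with $N$. One must exclude the possibility that, at every order, some policy profits from the truncation error.

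\paragraph{Our contributions.}
Let $e_N$ be the worst trajectory error at order $N$, over all policies. A truncation of fixed order $k$ evolves in a bounded part of a finite-dimensional space, where compactness is automatic. Using it as a reference for the higher orders gives
\[
\limsup_{N\to\infty}e_N\le \tfrac12\,e_k\qquad\text{for every }k,
\]
which forces $e_N\to0$. This observation yields the following.
\begin{itemize}
\item A proof of moment convergence of value functions whose only tool is the contraction principle (Proposition~\ref{prop:traj} and Theorem~\ref{thm:value}).
\item A proof of spectral sequence convergence, with a bound independent of the iteration number (Theorem~\ref{thm:spectral}), and its extension to early stopping (Corollary~\ref{cor:early}).
\item Counterexamples to the stronger readings of the two printed statements.
\end{itemize}
Our statements differ from the printed ones in four respects. First, ``locally uniformly'' means uniformly on compact sets. Uniform convergence on a fixed neighborhood, which the original proof asserts, is false (Section~\ref{sec:challenge}). Second, the spectral sequence theorem assumes that policy search never reports a policy worse than the one it started from. Third, its limit at a time $t>0$ must not depend on the choice of an optimal trajectory. The theorem fails if either condition is dropped (Section~\ref{sec:examples}). Fourth, for a noncompact parameter space we state a bound on the dynamics that the original uses tacitly (Appendix~\ref{app:R}).

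\paragraph{Related works.}
\citet{ZL25} argue that the truncated value functions are monotone in $N$ and equicontinuous, and apply the Arzel\`a--Ascoli theorem. They reach the spectral sequence through convergence of optimal trajectories and of Hamilton--Jacobi--Bellman equations. We use their formulation but none of their results. For linear ensembles with banded moment dynamics, convergence of trajectories under a given input, with error bounds, is due to \citet{NCZL24}.

Moment truncation is a Galerkin method, and the closest work is in that literature. The reduction of value convergence to trajectory convergence, uniformly in the control, appears in \citet{Fer97} for linear systems and in \citet{CKL17} for semilinear systems. The latter authors \emph{assume} that the tails of the exact trajectories vanish uniformly in the control (their Assumption (A7)), and verify this under spectral conditions on the linear part. The same tail condition follows from relative compactness of the reachable set. \citet{Dirr21} proves such compactness for control-affine systems by showing that each Picard iterate has totally bounded range. Together these works offer a route in two stages: prove compactness, then estimate the Galerkin error. The proof below replaces both stages by one identity, and compactness of the reachable set comes out as a by-product. Unlike these works, we do not treat unbounded generators. For optimal stopping, where the dynamics carry no control, uniform convergence on compact sets was proved by \citet{CD12}.

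Several ingredients are borrowed. The weighted norm is that of \citet{Bie56}, and projection methods for fixed point equations are classical \citep{KVZRS72}. A contraction acting on families indexed by the control appears in \citet[Remark 2.8]{Dirr21}. Splitting the vector field at a fixed low order appears in \citet[Lemma 2.4]{CKL17}, where the remainder is small because of (A7). Our step is to absorb that remainder into the error being estimated. It is in the spirit of the argument of \citet{Dar55} with measures of noncompactness.

\section{Policy Learning for Parameterized Systems and Their Truncations}

We begin with an example that shows which kind of convergence can be expected. We then recall the problem and isolate the two properties of it that the proofs use.

\subsection{Challenges to convergence of truncated value functions}\label{sec:challenge}

Consider scalar agents indexed by $\beta\in[0,1]$ that do not move and pay only the terminal cost $\int_0^1|x(T,\beta)|\,d\beta$. Let $P_N$ be the orthogonal projection onto the span of $\Phi_0=1$ and $\Phi_k=\sqrt2\cos(k\pi\beta)$, $1\le k\le N$. The value function is $V^*(t,x)=\|x\|_{L^1}$, and its truncation is $\widehat V_N^*(t,x)=\|P_Nx\|_{L^1}$. For every $\rho>0$ and every $N$,
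\[
V^*(t,\rho\Phi_{N+1})=\frac{2\sqrt2}{\pi}\,\rho,
\qquad
\widehat V_N^*(t,\rho\Phi_{N+1})=0 .
\]
Thus convergence is not uniform on any $L^2$-ball about the origin. The inequality $\widehat V_N^*\ge V^*$, on which the original proof rests, fails too. This example satisfies all the assumptions of \citet{ZL25}.

\subsection{Parameterized systems and moment systems}

Let $\Omega\subset\R^d$ be the parameter space. The system and its cost from time $t$ are
\[
\frac{d}{ds}x(s,\beta)=F(s,\beta,x(s,\beta),u(s)),\qquad
\int_\Omega\Big[\int_t^T r(s,x(s,\beta),u(s))\,ds+K(T,x(T,\beta))\Big]d\beta ,
\]
where $x(s,\beta)\in\R^n$. The first four assumptions keep their labels from \citet{ZL25}.

\paragraph{Assumption S1.} The set $\U$ of policies consists of the measurable maps from $[0,T]$ to a nonempty compact subset $U$ of a Euclidean space.

\paragraph{Assumption S2.} The field $F(t,\beta,x,a)$ is continuous, and is Lipschitz in $x$ with a constant $L>0$ independent of $(t,\beta,a)$.

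\paragraph{Assumption C2.} The costs $r(t,x,a)$ and $K(T,x)$ are continuous, and are Lipschitz in $x$ with a constant $C$. As in the original proofs, $C$ is independent of $(t,a)$.

\paragraph{Assumption K1.} The state space is $\mathcal H=\mathcal H_0^n$, where $\mathcal H_0$ is a closed subspace of $L^2(\Omega,\R)$. In particular, $\beta\mapsto F(t,\beta,x(\beta),a)$ belongs to $\mathcal H$ whenever $x$ does.

\paragraph{Assumption R.} The measure $|\Omega|$ is finite, and $|F(t,\beta,0,a)|\le b(\beta)$ for some $b\in L^2(\Omega)$.

\medskip
For compact $\Omega$, Assumption R follows from S2. For general $\Omega$, finite volume and bounds uniform in $\beta$ are used in \citet[Appendix B]{ZL25}. Their integrability assumption C1 is not needed.

Fix any orthonormal basis $(\Phi_k)_{k\in\N}$ of $\mathcal H_0$. By Parseval's identity, the moment transform $x\mapsto(\langle\Phi_k,x\rangle)_{k\in\N}$ is an isometry from $\mathcal H$ onto $\M=\ell^2(\N,\R^n)$. If $z$ is the moment sequence of $x$, let $\bar F(t,z,a)$ be the moment sequence of $F(t,\cdot,x(\cdot),a)$, and put
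\[
\bar r(t,z,a)=\int_\Omega r(t,x(\beta),a)\,d\beta,\qquad
\bar K(z)=\int_\Omega K(T,x(\beta))\,d\beta .
\]

\begin{lemma}\label{lem:reg}
\textup{(a)} $\bar F$ is continuous, and is $L$-Lipschitz in $z$.
\textup{(b)} $\bar r$ and $\bar K$ are continuous, and are Lipschitz in $z$ on bounded sets, uniformly in $(t,a)$.
\end{lemma}

\begin{proof}
Integrating the pointwise Lipschitz bounds gives the constant $L$ for $\bar F$ and, by the Cauchy--Schwarz inequality, the constant $C|\Omega|^{1/2}$ for $\bar r$ and $\bar K$. It remains to check continuity in $(t,a)$ for fixed $z$. This follows by dominated convergence, with the majorant $b+L|x|\in L^2$ for $F$ and the majorant $\max_{t,a}|r(t,0,a)|+C|x|\in L^1$ for $r$.
\end{proof}

From here on we use only S1 and the two conclusions of this lemma.

Let $P_N$ be the orthogonal projection of $\M$ onto the finite-dimensional space $\widehat\M_N$ of sequences that vanish beyond index $N$, and let $Q_N=I-P_N$. Given an initial time $t$, a state $z\in\M$ and a policy $u$, the \emph{moment system} and its \emph{order-$N$ truncation} are
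\begin{align}
\dot m(s)&=\bar F(s,m(s),u(s)), & m(t)&=z,\label{eq:full}\\
\dot{\widehat m}_N(s)&=P_N\bar F(s,\widehat m_N(s),u(s)), & \widehat m_N(t)&=P_Nz,\label{eq:trunc}
\end{align}
both understood in integral form. The cost that remains at time $s$ along a path $w$ is
\[
I_s(w,u)=\int_s^T\bar r(\tau,w(\tau),u(\tau))\,d\tau+\bar K(w(T)).
\]
The value functions on $[0,T]\times\M$ are
\[
V^*(t,z)=\inf_{u\in\U}I_t(m,u),\qquad \widehat V_N^*(t,z)=\inf_{u\in\U}I_t(\widehat m_N,u).
\]

\section{Moment Convergence via Comparison of Two Truncation Orders}

This section contains the main argument. We treat all initial conditions and policies at once, so that the whole family of trajectories is a single fixed point. Convergence of the value functions is then immediate.

\subsection{Moment convergence of trajectories}

Fix a compact set $\C\subset\M$. Let $\X$ be the space of bounded $\M$-valued functions $w(s;t,z,u)$, defined for $0\le t\le s\le T$, $z\in\C$ and $u\in\U$, that are continuous in $s$. No regularity in $(t,z,u)$ is required, and we usually omit these arguments. It is a Banach space under the norm
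\[
\|w\|_\X=\sup_{s,t,z,u}e^{-3Ls}\|w(s;t,z,u)\| .
\]
The projections $P_N$ and $Q_N$ act on $\X$ pointwise, with norm at most $1$.

\begin{proposition}[Moment convergence of trajectories]\label{prop:traj}
The systems \eqref{eq:full} and \eqref{eq:trunc} have unique solutions. These belong to $\X$, and $e_N:=\|m-\widehat m_N\|_\X\to0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Define
\[
(\Gamma w)(s)=z+\int_t^s\bar F(\tau,w(\tau),u(\tau))\,d\tau .
\]
Since $\|\bar F(\tau,y,a)\|\le\max_{[0,T]\times U}\|\bar F(\cdot,0,\cdot)\|+L\|y\|$, the map $\Gamma$ sends $\X$ into $\X$. Since $L\int_t^se^{3L\tau}d\tau\le\frac13e^{3Ls}$, it satisfies
\[
\|\Gamma w-\Gamma w'\|_\X\le\tfrac13\|w-w'\|_\X .
\]
The contraction principle gives fixed points $m=\Gamma m$ and $\widehat m_N=P_N\Gamma\widehat m_N$ in $\X$, which solve \eqref{eq:full} and \eqref{eq:trunc}. The same estimate for a single triple $(t,z,u)$ gives uniqueness.

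Fix an order $k$. All values of $\widehat m_k$ lie in a closed ball $B$ of the finite-dimensional space $\widehat\M_k$, so the set $\mathcal D=\bar F([0,T]\times B\times U)$ is compact. The maps $Q_N$ are $1$-Lipschitz and tend to $0$ pointwise on $\M$, hence uniformly on compact sets. Therefore
\[
\|Q_N\Gamma\widehat m_k\|_\X\le\sup_{z\in\C}\|Q_Nz\|+T\sup_{y\in\mathcal D}\|Q_Ny\|\longrightarrow0
\qquad(N\to\infty).
\]
The two fixed point equations and $P_N+Q_N=I$ give the identity
\begin{equation}\label{eq:key}
m-\widehat m_N=P_N(\Gamma m-\Gamma\widehat m_N)+Q_N(\Gamma m-\Gamma\widehat m_k)+Q_N\Gamma\widehat m_k .
\end{equation}
Taking norms, we get $e_N\le\frac13e_N+\frac13e_k+o(1)$ as $N\to\infty$. Hence $e:=\limsup_Ne_N$ satisfies $e\le\frac12e_k<\infty$ for every $k$. Letting $k\to\infty$ gives $e\le\frac12e$, so $e=0$.
\end{proof}

\subsection{Moment convergence of value functions}

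Let $\delta_N$ be the supremum of $|I_s(\widehat m_N,u)-I_s(m,u)|$ over $0\le t\le s\le T$, $z\in\C$ and $u\in\U$.

\begin{theorem}[Moment convergence of value functions]\label{thm:value}
The functions $V^*$ and $\widehat V_N^*$ are finite, and for every compact set $\C\subset\M$,
\[
\sup_{[0,T]\times\C}\big|\widehat V_N^*-V^*\big|\le\delta_N\longrightarrow0\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:traj}, one ball of $\M$ contains the values of $m$ and of every $\widehat m_N$. On this ball $\bar r$ and $\bar K$ are bounded and have a common Lipschitz constant $L'$. So the costs are bounded uniformly in $N$ and $u$, and
\[
\delta_N\le(T+1)L'e^{3LT}e_N\longrightarrow0 .
\]
Two functions of $u$ that differ by at most $\delta_N$ have infima that differ by at most $\delta_N$.
\end{proof}

\begin{remark}[Convergence near a point]
A neighborhood statement does hold if the neighborhood may depend on the tolerance. For each $z\in\M$ and $\varepsilon>0$ there is a ball $B$ about $z$ such that $|\widehat V_N^*-V^*|<\varepsilon$ on $[0,T]\times B$ for all large $N$. Otherwise the bound would fail at orders $N_l\to\infty$ and states $z_l\to z$, contradicting the theorem for the compact set $\{z,z_1,z_2,\dots\}$.
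\end{remark}

\section{Convergence of Filtrated Reinforcement Learning}

We now apply the estimate $\delta_N\to0$ to the algorithm. Because it holds for all policies, a policy that is nearly optimal at one high order is nearly optimal at every other high order. We close with examples that show the scope of the results and the role of the hypotheses.

\subsection{Spectral sequence convergence of filtrated policy search}

Fix an initial state $z_0$ and take $\C=\{z_0\}$. Write $m^u$ and $\widehat m_N^u$ for the trajectories from $(0,z_0)$ under $u$, and define the optimality gaps
\[
g(u)=I_0(m^u,u)-V^*(0,z_0),\qquad g_N(u)=I_0(\widehat m_N^u,u)-\widehat V_N^*(0,z_0).
\]
By Theorem~\ref{thm:value},
\begin{equation}\label{eq:gap}
|g(u)-g_N(u)|\le2\delta_N\qquad\text{for all }u\in\U .
\end{equation}

FRL chooses orders $N_0<N_1<\cdots$. In hierarchy $i$, a policy search for the order-$N_i$ problem produces policies $u_i^{(0)},u_i^{(1)},\dots$. The \emph{spectral sequence} is the array of their remaining costs,
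\[
v_{ij}(t)=I_t(\widehat m_{N_i}^u,u),\qquad u=u_i^{(j)} .
\]
We use two properties of the algorithm.

\paragraph{Assumption P1.} (Warm start) The numbers $\eta_i:=g_{N_{i-1}}(u_i^{(0)})$ tend to $0$.

\paragraph{Assumption P2.} (No deterioration) $g_{N_i}(u_i^{(j)})\le g_{N_i}(u_i^{(0)})$ for all $i$ and $j$.

\medskip
Algorithm 1 of \citet{ZL25} starts each hierarchy at an optimal policy of the preceding one, which is the case $\eta_i=0$ of P1. Every descent method satisfies P2, and so does any search that reports the best policy found so far.

Optimal policies need not exist or be unique. We therefore call $m^*(t)$ an \emph{optimal state} at time $t$ if it is a limit of states $m^{u_l}(t)$ with $g(u_l)\to0$. This includes the state reached by any optimal policy. The only optimal state at time $0$ is $z_0$.

\begin{theorem}[Spectral sequence convergence of FRL]\label{thm:spectral}
Assume P1 and P2. For all $i\ge1$, $j\ge0$ and $t\in[0,T]$, the policy $u=u_i^{(j)}$ satisfies
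\begin{equation}\label{eq:spectral}
\big|v_{ij}(t)-V^*(t,m^u(t))\big|\;\le\; g(u)+\delta_{N_i}\;\le\;\eta_i+5\delta_{N_i}+2\delta_{N_{i-1}} ,
\end{equation}
and the right side tends to $0$. Consequently, for every map $\phi:\N\to\N$, monotone or not,
\[
g\big(u_i^{(\phi(i))}\big)\to0\qquad\text{and}\qquad v_{i,\phi(i)}(t)\to V^*(t,m^*(t))\qquad(i\to\infty).
\]
The second limit holds at $t=0$, and at every $t$ for which $V^*(t,m^*(t))$ does not depend on the choice of the optimal state $m^*(t)$.
\end{theorem}

\begin{proof}
A policy that follows $u$ until time $t$ and then continues in any way has total cost at least $V^*(0,z_0)$. Taking the infimum over continuations gives
\[
0\le I_t(m^u,u)-V^*(t,m^u(t))\le g(u).
\]
With the definition of $\delta_{N_i}$, this proves the first inequality in \eqref{eq:spectral}. For the second, apply \eqref{eq:gap} three times and P2 once:
\[
g(u)\le g_{N_i}(u)+2\delta_{N_i}
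\le g_{N_i}(u_i^{(0)})+2\delta_{N_i}
\le g(u_i^{(0)})+4\delta_{N_i}
\le\eta_i+4\delta_{N_i}+2\delta_{N_{i-1}} .
\]

It remains to identify the limit for $t>0$. For every $N$, the set $\{m^u(t):u\in\U\}$ lies within $e^{3LT}e_N$ of a bounded subset of $\widehat\M_N$. It is therefore totally bounded, and its closure $\mathcal R$ is compact. By Gronwall's inequality, solutions of \eqref{eq:full} are $e^{LT}$-Lipschitz in the initial state, so $V^*(t,\cdot)$ is Lipschitz on $\mathcal R$ by Lemma~\ref{lem:reg}(b). Put $u_i=u_i^{(\phi(i))}$. Every subsequence of $(m^{u_i}(t))_i$ has a further subsequence that converges in $\mathcal R$. Its limit is an optimal state $m^*(t)$, because $g(u_i)\to0$. Along it, $v_{i,\phi(i)}(t)\to V^*(t,m^*(t))$ by \eqref{eq:spectral}. If this number is the same for all optimal states, the whole sequence converges to it.
\end{proof}

\paragraph{Early stopping.}
Assumptions P1 and P2 served only to make the gaps small, and other conditions achieve this too. Case (a) below assumes only that the rows of the array converge. Case (b) adds descent to the premises of the original proof. Case (c) lets each hierarchy hand over an unfinished policy, possibly after a single iteration.

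\begin{corollary}[Convergence with early-stopped hierarchies]\label{cor:early}
Put $u_i=u_i^{(\phi(i))}$. Without P1 and P2, the two limits in Theorem~\ref{thm:spectral} hold, at the same times $t$, whenever $\gamma_i:=g_{N_i}(u_i)\to0$. This is so in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] Each row $(v_{ij}(0))_j$ tends to $\widehat V_{N_i}^*(0,z_0)$, and $\phi$ grows fast enough.
\item[\textup{(b)}] Each row $(v_{ij}(0))_j$ is nonincreasing, $\lim_j\lim_iv_{ij}(0)=V^*(0,z_0)$, and $\phi(i)\to\infty$.
\item[\textup{(c)}] Hierarchy $i$ starts at $u_{i-1}$ and achieves $g_{N_i}(u_i)\le\psi(g_{N_i}(u_{i-1}))$, where $\psi$ is a fixed continuous nondecreasing function with $\psi(y)<y$ for $y>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\gamma_i\to0$, then $g(u_i)\to0$ by \eqref{eq:gap}. The limits were derived from this fact and the first inequality in \eqref{eq:spectral}, which holds for every policy.

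In case (a), take $\phi(i)$ beyond an index after which the gaps in row $i$ stay below $2^{-i}$. In case (b), for fixed $j$ and large $i$ we have $\gamma_i\le v_{ij}(0)-\widehat V_{N_i}^*(0,z_0)$. Let $i\to\infty$, using Theorem~\ref{thm:value}, and then let $j\to\infty$. In case (c), \eqref{eq:gap} gives $\gamma_i\le\psi(\gamma_{i-1}+2\delta_{N_i}+2\delta_{N_{i-1}})$. The gaps are bounded, so $\gamma=\limsup_i\gamma_i$ is finite and satisfies $\gamma\le\psi(\gamma)$. Hence $\gamma=0$.
\end{proof}

\subsection{Examples and counterexamples}\label{sec:examples}

\paragraph{Quadratic costs.}
The finite-horizon regulator and the spin ensemble studied by \citet{ZL25} have costs that are quadratic in the state, and so are not globally Lipschitz. They do satisfy the conclusions of Lemma~\ref{lem:reg}. Our results therefore apply to both, for any compact $U$ and any orthonormal basis. In this wider class, compactness of $\C$ is the exact condition. For $F=0$, $r=0$ and $K=|x|^2$ we have $V^*-\widehat V_N^*=\|Q_Nz\|^2$, which tends to $0$ uniformly on a bounded set only if that set is relatively compact.

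\medskip
In the next three examples, $\Omega=[0,1]$, $n=1$, $\Phi_0=1$ and $z_0=0$. The state stays constant in $\beta$, so every truncation is exact.

\paragraph{Convergent rows and columns do not suffice.}
Let $U=[0,1]$, $F=0$, $r=a$ and $K=0$. Put $u_i^{(j)}\equiv1$ if $j=i\ge1$, and $u_i^{(j)}\equiv0$ otherwise. Each hierarchy starts at the optimal policy, and every row and every column of $(v_{ij}(0))$ is eventually equal to the optimal value $0$. Yet $v_{ii}(0)=T$ for $i\ge1$. So P2 cannot be omitted. In particular, equality of the two iterated limits, to which the original proof reduces the theorem, does not imply it.

\paragraph{The limit at a positive time can be ambiguous.}
Let $U=[0,1]$, $F=r=a$ and $K=-x$. Every policy has total cost $0$, so P1 and P2 hold for any array of policies. The cost remaining at time $t$ is $-\int_0^tu(s)\,ds$. If the diagonal policies alternate between $0$ and $1$, then $v_{ii}(t)$ has no limit for $t>0$. The bound \eqref{eq:spectral} still holds.

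\paragraph{Optimal policies need not exist.}
This is the classical chattering example. Let $U=\{-1,1\}$, $F=a$, $r=|x|$ and $K=0$. Rapid switching brings the cost arbitrarily close to $0$, but cost $0$ would force $u=0$ almost everywhere. The existence theorem of \citet{ZL25} thus needs a further hypothesis. This is why P1 allows approximate minimizers.

\section{Conclusion}

The convergence of moment truncations rests on the identity \eqref{eq:key}. It bounds the error at high orders by a fraction of the error at any fixed order, where compactness comes from finite dimensionality. The resulting estimate is uniform over policies, so convergence of the value functions and of the spectral sequence follows by comparing costs. We make no claim about a rate of convergence, or about whether a particular policy search solves the finite-dimensional problems.

\appendix

\section{The Bound in Assumption R Cannot Be Omitted}\label{app:R}

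Let $\Omega=(0,1)$, $\mathcal H=L^2(\Omega,\R)$ and $T=1$. For $k\ge6$, choose a continuous function $h_k$ with mean $0$ and $L^2$-norm $1$, supported in $(2^{-k},2^{1-k})$. Then $\|h_k\|_{L^1}\le2^{-k/2}\le\frac18$. Choose also orthonormal functions $f_k$ of mean $0$ that vanish on $(0,\frac12)$ and equal $\pm\sqrt2$ on $(\frac12,1)$, for instance rescaled Rademacher functions. Extend the orthonormal system consisting of $1$ and the functions $(h_k\pm f_k)/\sqrt2$ to a basis. Order it so that $(h_k+f_k)/\sqrt2$ has some index $N_k$ and $(h_k-f_k)/\sqrt2$ has index $N_k+1$.

Put $U=\{0\}\cup\{1/k:k\ge6\}$, $F(t,\beta,x,1/k)=h_k(\beta)$, $F(t,\beta,x,0)=0$, $r=0$ and $K=-|x|$. The field $F$ is continuous, because near each $\beta\in\Omega$ all but finitely many $h_k$ vanish. Assumptions S1, S2, C2 and K1 hold, and all costs are finite.

Starting from $0$, every terminal state has the form $\sum_kp_kh_k$ with $p_k\ge0$ and $\sum_kp_k\le1$. Hence $V^*(0,0)\ge-\frac18$. At order $N_k$, the policy $u\equiv1/k$ reaches $P_{N_k}h_k=(h_k+f_k)/2$, so
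\[
\widehat V_{N_k}^*(0,0)\le-\tfrac12\|f_k\|_{L^1}=-\frac1{2\sqrt2}<-\frac18 .
\]
Thus even pointwise convergence fails.

\end{document}
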